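\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\textit{#1:}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{\textbf{Proportional Juries That Are\\ a Cross-Section of the Panel}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Takatsuji (2026) shows that each of two litigants can be guaranteed a jury that is proportional with respect to their own ranking of the panel. That guarantee does nothing for groups that neither litigant chooses to protect. I show that a court can protect such groups without weakening it. Given any $g$ possibly overlapping groups known to the court, there is a method under which both litigants keep their exact Hare-quota guarantee and every group is always within $12g$ seats of its share, whatever the sizes of the panel and the jury. An error linear in $g$ is unavoidable in the worst case, and under the Droop quota no bound in terms of $g$ is possible. If the litigants concede $O(\log g)$ seats, the groups' error falls to $O(\sqrt g)$, which is also optimal. Finally, with a fixed number $N\ge 3$ of litigants, of whom two rank freely and the rest use at most $L\ge3$ tiers, the smallest worst-case shortfall from proportionality is $\Theta(\log L)$.

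\section{Introduction}

Jury selection serves two purposes. It protects each litigant from a jury tilted toward the other side, and it is supposed to produce a jury that resembles the community. Peremptory strikes pursue the first purpose, and a long-standing objection to them is that they do so at the expense of the second.

Takatsuji (2026) gives a precise form to the first purpose. A litigant who likes some fraction of the panel should be able to secure that fraction of the jury, rounded down, and should be able to do so for every cutoff in their ranking at once. He calls this \textit{proportionality}, and he achieves it for two litigants with hybrid affirmative-peremptory (HAP) methods, in which they take turns seating and striking panelists. But proportionality is silent about the second purpose. Suppose that 10 jurors are to be chosen from 100 people, and that both litigants put the same 30 people at the bottom of their rankings. A jury containing none of those people can be proportional for both litigants, although the group's share is 3 seats.

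This paper asks whether the two purposes are compatible. The court names $g$ groups, defined for instance by race, sex, age, or neighborhood. Can it keep all of them close to their shares while leaving both litigants their full guarantee?

There is reason for doubt. Selecting separately within each intersection of the groups creates up to $2^g$ rounding errors, and these fall on the litigants as well. Moreover, two nearly opposite rankings can link seating decisions in a long chain, so that one decision all but determines the rest. Nevertheless, the answer is yes.

\begin{itemize}
\item There is a method that is exactly proportional for both litigants and always seats every group within $12g$ of its share (Theorem 1). The bound does not depend on the size of the panel or of the jury.
\item In the worst case, no proportional method can do better than $g/2-1$ (Theorem 2).
\item Proportionality rests on the Hare quota. Under Takatsuji's stronger Droop version, or any fixed version between the two, the litigants' guarantees can force the total exclusion of a group that makes up a constant fraction of a large panel (Theorem 3).
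\item If the two litigants concede $O(\log g)$ seats, the groups' error drops from order $g$ to order $\sqrt g$, which is what the court could achieve in the worst case with no litigants at all (Theorems 4 and 5).
\end{itemize}

The last two theorems also address trials with more than two litigants, for which Takatsuji gives only impossibility results. For a fixed number $N\geq 3$ of litigants, the unavoidable shortfall is governed by the \textit{third} most detailed preference. If that preference has $L\ge3$ tiers, the worst-case shortfall is $\Theta(\log L)$, however finely the first two litigants rank the panel.

The constants are not optimized, and $12g$ says nothing about a twelve-person jury. The content of the upper bounds is that the conflict does not grow with the size of the body selected.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 explains why HAP methods do not suffice. Section 5 proves the main theorem and its matching lower bound. Section 6 treats stronger quotas, Section 7 treats implementation, and Section 8 treats approximate guarantees and additional litigants.

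\section{Related Literature}

Flanagan (2015) and Moro and Van der Linden (2024) study how peremptory strikes change the composition of juries. Cohen et al.\ (2026) use two opposed parties to select a sample that is optimally representative along the dimension on which they disagree. Work on citizens' assemblies, such as Flanigan et al.\ (2021), imposes demographic quotas but has no litigants. I know of no earlier result that combines exact guarantees for two rankings with an error bound for $g$ arbitrary groups that depends on $g$ alone.

The problem is one of rounding. Budish et al.\ (2013) round exactly subject to two hierarchies of constraints, and here the litigants use up both. B\'erczi et al.\ (2026) round within one matroid subject to side constraints. They also observe that for common bases of two matroids, even one side constraint can force an unbounded error. Juries that are proportional for two litigants are common bases of two nested matroids, so Theorem 1 identifies a class in which this cannot happen. The closest work in technique is Grandoni et al.\ (2014), who use a topological splitting theorem to patch matchings under several budgets. They restore feasibility by discarding edges, a step that is unavailable when the jury size and the guarantees must both hold exactly.

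In fair division, Barman et al.\ (2024) seek allocations that are ordinally fair to the agents and also balanced in one market valuation. For $N$ rankings of $n$ objects, Bohus (1990) obtains discrepancy $O(N\log n)$. Newman, Neiman, and Nikolov (2012) show that order $\log n$ is necessary for three rankings; see also Franks (2018). Manurangsi and Suksompong (2019) apply such bounds to the choice of a set agreeable to several agents. Theorem 4 removes the dependence on $n$ when all but two preferences have boundedly many tiers.

I borrow four standard ideas: the pairing of two rankings into alternating cycles (Spencer, 1987), the encoding of signings by a sphere (Hobby and Rice, 1965; Alon and West, 1986), rounding one binary digit at a time (Lov\'asz, Spencer, and Vesztergombi, 1986), and partial coloring (Spencer, 1985; Lovett and Meka, 2015). The new steps are Lemmas 1.2, 1.4, and 4.1.

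\section{Formalization of a cross-section}

Let $P$ be a panel of $n$ people. A jury is a subset $J\subseteq P$ of a given size $k$, where $1\le k\le n$. The \textit{share} of $S\subseteq P$ is $\sh(S)=k|S|/n$. For a vector $x\in\R^P$, write $x(S)=\sum_{e\in S}x(e)$.

A preference with $L$ tiers is an ordered partition of $P$ into $L$ parts. Its \textit{top sets} are the unions of the first few tiers, including $\emptyset$ and $P$. A \textit{ranking} is a preference whose tiers are single people. Breaking ties only adds top sets. Following Takatsuji, $J$ is \textit{proportional} for a preference if
\begin{equation}
|J\cap S|\ge\lfloor \sh(S)\rfloor\quad\text{for every top set }S.
\end{equation}
A \textit{method} is a game form whose outcomes are juries. It is proportional if each litigant, for each ranking, has a strategy that ensures (1) whatever the other litigant does.

The court names groups $G_1,\dots,G_g\subseteq P$, which may overlap and on which the method may depend. The \textit{error} of a jury is
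\[
\max_j\big|\,|J\cap G_j|-\sh(G_j)\big|.
\]
The error of a method is the largest error of any jury it can produce. A bound on the error therefore holds even if the litigants collude.

A proportional method with error at most $E$ exists if and only if, for every pair of rankings, some jury is proportional for both and has error at most $E$. Given such a method, let both litigants play their guaranteeing strategies. Conversely, given such juries, let the litigants submit rankings and let the judge seat the corresponding jury; a truthful report then ensures (1). The same equivalence holds for other guarantees and for more litigants, so the theorems below are stated in terms of juries.

\section{HAP methods need not seat a cross-section.}

An HAP method fixes a schedule of $k$ affirmative choices and $n-k$ strikes, and assigns each to a litigant, who may use it on anyone still available. Every jury $J$ is a possible outcome: the litigants need only use their affirmatives on $J$ and their strikes on $P\setminus J$. Hence any group of at most $n-k$ people can be excluded. If $n$ is even and $n\ge2k$, a group comprising half the panel already gives every HAP method an error of at least $k/2$.

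\section{There exist proportional methods that seat a cross-section.}

I prove the main result for an arbitrary fractional jury $x$ and for numerical characteristics $a_j$.

\head{Theorem 1} Fix two rankings of $P$, vectors $a_1,\dots,a_g\in[0,1]^P$ with $g\ge1$, and $x\in[0,1]^P$ with $x(P)=k$. There is a jury $J$ of size exactly $k$ such that
\begin{align}
|J\cap S|&\ge\lfloor x(S)\rfloor &&\text{for every top set $S$ of either ranking,}\\
|a_j(J)-\langle a_j,x\rangle|&\le 12g &&\text{for every }j.
\end{align}
In particular, taking $x\equiv k/n$ and $a_j=\one_{G_j}$, any $g$ groups admit a proportional method for two litigants with error at most $12g$.

\head{Proof} The main task is to split a set in half, which is done in Lemma 1.4. Lemmas 1.1 and 1.2 decide all but $12g$ people, and Lemma 1.3 is used to decide the rest. Repeated halving then gives the theorem.

Let $\mathbb S^D$ be the unit sphere in $\R^{D+1}$. The Borsuk--Ulam theorem says that every continuous odd map $\mathbb S^D\to\R^D$ has a zero. The first lemma, which may well be folklore, combines it with a fixed-point condition.

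\head{Lemma 1.1} Let $K\subset\R^\ell$ be nonempty, compact, and convex. Let $f:\mathbb S^D\times K\to\R^D$ and $\varphi:\mathbb S^D\times K\to K$ be continuous, with $f(-\xi,\theta)=-f(\xi,\theta)$ and $\varphi(-\xi,\theta)=\varphi(\xi,\theta)$. Then some $(\xi,\theta)$ satisfies $f(\xi,\theta)=0$ and $\varphi(\xi,\theta)=\theta$.

\head{Proof} Let $\pi$ be the nearest-point projection onto $K$. For a nonzero $v\in\R^{D+1}$ and an $\ell\times(D+1)$ matrix $Y$, put $\xi=v/|v|$, $\theta=\pi(Yv/|v|^2)$, and
\[
\Psi(v,Y)=\big(|v|f(\xi,\theta),\;Y-\varphi(\xi,\theta)v^{\top}\big).
\]
Put $\Psi(0,Y)=(0,Y)$. Since $f$ and $\varphi$ are bounded, $\Psi$ is continuous. Negating $(v,Y)$ leaves $\theta$ unchanged, so $\Psi$ is odd. Its target has one dimension fewer than its domain, so it vanishes at some $(v,Y)\ne0$. Here $v\neq0$, since otherwise $Y=0$ too. Thus $f(\xi,\theta)=0$. Also $Yv/|v|^2=\varphi(\xi,\theta)\in K$, which gives $\theta=\varphi(\xi,\theta)$.

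\medskip
Now let $\Gamma$ be a nonempty finite disjoint union of oriented circles. A \textit{signing} is a function $\sigma:\Gamma\to\{-1,1\}$ that is locally constant except at finitely many \textit{switches}, where it changes sign. A switch is \textit{up} if $\sigma$ goes from $-1$ to $1$, and \textit{down} otherwise.

\head{Lemma 1.2} Let $h:\Gamma\to\R$ be a continuous, piecewise linear ``height,'' and let $f_1,\dots,f_g$ be bounded measurable functions on $\Gamma$. There is a signing with at most $6g$ switches such that
\begin{itemize}
\item[(i)] $\int_\Gamma\sigma f_j=0$ for every $j$, and
\item[(ii)] at each height there are as many up switches as down switches.
\end{itemize}

\head{Proof} Number the circles $\gamma=1,\dots,\ell$, and identify each with $\R/\mathbb Z$, rescaling the $f_j$ accordingly. Write $h_\gamma$ for the height on circle $\gamma$. Place the origin at a minimum of $h_\gamma$, and let $m_\gamma\in[0,1)$ be a point where $h_\gamma$ is largest. Set $K=\prod_\gamma[0,m_\gamma]$ and $D=3g$.

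For $\xi=(\xi_0,\dots,\xi_D)\in\mathbb S^D$, let $t_i=\ell\sum_{p<i}\xi_p^2$, so that $0=t_0\le\dots\le t_{D+1}=\ell$. Let $\tau_\xi$ be the function on $[0,\ell]$ equal to the sign of $\xi_i$ on $(t_i,t_{i+1})$. Given $\theta\in K$, wrap the interval $(\gamma-1,\gamma)$ around circle $\gamma$, starting at $\theta_\gamma$:
\[
\sigma(\theta_\gamma+u)=\tau_\xi(\gamma-1+u),\qquad 0<u<1.
\]
This defines a signing up to its values at finitely many points. It is odd in $\xi$ and, as an element of $L^1(\Gamma)$, continuous in $(\xi,\theta)$. Let $f(\xi,\theta)\in\R^{3g}$ list the integrals
\[
\int_\Gamma\sigma f_j\quad(1\le j\le g),\qquad \int_\Gamma\sigma\,(h^q)'\quad(1\le q\le 2g).
\]
Next define
\[
R_\gamma(\xi,\theta)=\sum_{i:\ \gamma-1<t_i<\gamma}\big(h_\gamma(\theta_\gamma+t_i)-h_\gamma(\theta_\gamma)\big).
\]
This is even in $\xi$. It is continuous, because a summand tends to zero as $t_i$ approaches an integer. It is nonnegative when $\theta_\gamma=0$ and nonpositive when $\theta_\gamma=m_\gamma$.

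Apply Lemma 1.1 with $\varphi=\pi(\theta+R)$. At the resulting point $f=0$, which gives (i). Also $R=0$. Indeed, at a fixed point $R_\gamma>0$ would force $\theta_\gamma=m_\gamma$, and $R_\gamma<0$ would force $\theta_\gamma=0$, each contradicting the signs just noted.

Let $d_\gamma$ count the indices $i$ with $\gamma-1<t_i<\gamma$, so that $\sum_\gamma d_\gamma\le3g$. Circle $\gamma$ has at most $d_\gamma+1$ switches, and exactly half of its switches are up. It therefore has at most $\lfloor(d_\gamma+1)/2\rfloor\le d_\gamma$ up switches. Hence there are at most $6g$ switches in all.

If $d_\gamma=1$, then circle $\gamma$ has either no switches or one of each kind. In the latter case $R_\gamma=0$ says that the two have equal height. Set these circles aside. For $d_\gamma\ne1$ we have $\lfloor(d_\gamma+1)/2\rfloor\le 2d_\gamma/3$. So the other circles have $M\le2g$ up switches, at heights $u_1,\dots,u_M$, and $M$ down switches, at heights $v_1,\dots,v_M$. Integrating arc by arc gives
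\[
0=\int_\Gamma\sigma\,(h^q)'=2\sum_iv_i^q-2\sum_iu_i^q\qquad(1\le q\le2g).
\]
By Newton's identities, the first $M$ power sums determine a multiset of $M$ numbers. The two multisets of heights are therefore equal, which proves (ii).

\head{Lemma 1.3} Let $\emptyset=S_0\subseteq\dots\subseteq S_r=F$ and $\emptyset=T_0\subseteq\dots\subseteq T_r=F$ be finite sets. Let $u_s,v_t$ be integers with $u_0=v_0=0$ and $u_r=v_r=\kappa$. Suppose that
\begin{equation}
u_s+v_t\le\kappa+|S_s\cap T_t|\quad\text{for all }s,t.
\end{equation}
Then some $Z\subseteq F$ with $|Z|=\kappa$ has $|Z\cap S_s|\ge u_s$ and $|Z\cap T_t|\ge v_t$ for all $s,t$.

\head{Proof} This is a special case of the theorem of Ford and Fulkerson (1958). That theorem says that families $(A_q)_{q=1}^\kappa$ and $(B_q)_{q=1}^\kappa$ have a common set of distinct representatives if and only if
\[
\Big|\bigcup_{q\in I}A_q\cap\bigcup_{q\in I'}B_q\Big|\ge|I|+|I'|-\kappa\quad\text{for all }I,I'\subseteq\{1,\dots,\kappa\}.
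\]
Setting $s$ or $t$ to zero in (4) shows that $\kappa\ge0$ and $u_s,v_t\le\kappa$. For $1\le q\le\kappa$, let $A_q$ be the first $S_s$ with $u_s\ge q$, and define $B_q$ likewise. Both sequences are increasing, so a union of $q$ of the $A$'s contains $A_q$, and similarly for the $B$'s. By (4), $|A_q\cap B_{q'}|\ge q+q'-\kappa$. Hence a common set of representatives $Z$ exists. If $u_s=q\ge1$, then $S_s$ contains $A_1,\dots,A_q$ and so contains $q$ members of $Z$. The same argument applies to $T_t$.

\head{Lemma 1.4} Let $U$ be a set of even size with two rankings, and let $a_1,\dots,a_g\in[0,1]^U$. There is $\chi\in\{-1,1\}^U$ such that $\chi(U)=0$, $\chi(S)\ge0$ for every even-sized top set $S$ of either ranking, and $|\langle a_j,\chi\rangle|\le12g$ for every $j$.

\head{Proof} Let $|U|=2r>0$.

\textit{Step 1: circles and heights.} In each ranking, pair the first person with the second, the third with the fourth, and so on. Let $\alpha(e)$ and $\beta(e)$ be the indices of the pairs containing $e$ in the first and second rankings. Join the members of each pair of ranking $i$ by an edge of \textit{type} $i$. Everyone lies on one edge of each type, so the edges form disjoint even cycles, possibly of length two.

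Choose $\varepsilon\in\{-1,1\}^U$ that alternates around each cycle. Direct type 1 edges from $\varepsilon=1$ to $\varepsilon=-1$, and type 2 edges the other way. This makes the cycles a union $\Gamma$ of oriented circles. Give each person the height
\[
h(e)=\alpha(e)-\beta(e),
\]
and extend $h$ linearly along edges. On a type 1 edge from $e$ to $e'$, let $f_j$ be the constant whose integral over the edge is $a_j(e)-a_j(e')$. On type 2 edges let $f_j=0$. Take $\sigma$ from Lemma 1.2.

Let $F$ consist of every person located at a switch, together with both ends of every edge that has a switch in its interior. Then $|F|\le12g$. If $e\notin F$, then $\sigma$ equals $\sigma(e)$ throughout the interiors of both edges at $e$. For these people set $\chi(e)=\varepsilon(e)\sigma(e)$.

\textit{Step 2: the condition for completing $\chi$.} Let $X=\{e\notin F:\chi(e)=1\}$, $S_s=\{\alpha\le s\}$, and $T_t=\{\beta\le t\}$. I will apply Lemma 1.3 to the chains $S_s\cap F$ and $T_t\cap F$, with
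\[
u_s=s-|X\cap S_s|,\qquad v_t=t-|X\cap T_t|,\qquad\kappa=r-|X|.
\]
Setting $\chi=1$ on the resulting set $Z$ and $\chi=-1$ on $F\setminus Z$ will give $\chi(U)=0$, $\chi(S_s)\ge0$, and $\chi(T_t)\ge0$.

Fix $s,t$, write $S=S_s$ and $T=T_t$, and put $w=\one_S+\one_T-1$. Then
\[
u_s+v_t-\kappa=\sum_{e\in U}w(e)\big(\tfrac12-\one_X(e)\big),\qquad |S\cap T\cap F|=\sum_{e\in F}\frac{w(e)+|w(e)|}2.
\]
Subtracting shows that condition (4) is equivalent to
\begin{equation}
\Phi:=\sum_{e\notin F}w(e)\varepsilon(e)\sigma(e)+\sum_{e\in F}|w(e)|\ \ge\ 0.
\end{equation}

\textit{Step 3: proof of (5).} Choose $z\in(s-t,s-t+1)$ that is not the height of a switch. Let $\eta:\Gamma\to\{0,1\}$ be the indicator of $h<z$. People in $S\setminus T$ have height at most $s-t-1$, so $\eta=1$ for them. People in $T\setminus S$ have height at least $s-t+1$, so $\eta=0$ for them. On $U$ define
\[
w_1=\one_S-\eta,\qquad w_2=\one_T+\eta-1.
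\]
Both vanish on $S\setminus T$ and on $T\setminus S$, and for everyone else exactly one is nonzero. Thus $w=w_1+w_2$ and $|w|=|w_1|+|w_2|$.

Consider an edge $I$ of type $i$, directed from $e$ to $e'$. The ends of a type 1 edge are both in $S$ or both outside it, and the same holds for type 2 edges and $T$. For either type, the choice of direction therefore gives
\begin{equation}
\varepsilon(e)w_i(e)+\varepsilon(e')w_i(e')=\eta(e')-\eta(e).
\end{equation}
If $I$ crosses height $z$, let $p_I$ be the crossing point, which is interior and is not a switch. Otherwise let $p_I$ be any interior point that is not a switch.

Split each term of $\Phi$ into its $w_1$ and $w_2$ parts, and assign the $w_i$ part to that person's edge $I$ of type $i$. For $e\notin F$, this part equals $\sigma(p_I)\varepsilon(e)w_i(e)$. For $e\in F$, it is $|w_i(e)|$, which is at least that quantity. By (6),
\[
\Phi\ \ge\sum_{I:\,e\to e'}\sigma(p_I)\big(\eta(e')-\eta(e)\big).
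\]
The right side is the sum of the jumps of the step function $\sigma\eta$ at points of height $z$. Its only other jumps are $+2$ at each up switch below $z$ and $-2$ at each down switch below $z$. These cancel by Lemma 1.2(ii). The jumps of a step function around a circle sum to zero, so the right side is zero. This proves (5).

\textit{Step 4: the groups.} Let $y(e)$ be $\varepsilon(e)$ times the average of $\sigma$ over the type 1 edge at $e$. Then $y(U)=0$, and $\langle a_j,y\rangle=\int_\Gamma\sigma f_j=0$. Also $y=\chi$ outside $F$, so $\|\chi-y\|_1\le24g$. Since $\chi-y$ sums to zero,
\[
|\langle a_j,\chi\rangle|=|\langle a_j-\tfrac12\one,\chi-y\rangle|\le12g.
\]
This proves Lemma 1.4.

\medskip
I now return to the theorem. Call $x'\in[0,1]^P$ \textit{admissible} if $x'(P)=k$ and $x'(S)\ge\lfloor x(S)\rfloor$ for all top sets $S$ of the two rankings.

For any integer $B\ge1$, there is an admissible $x^B$ whose coordinates are multiples of $2^{-B}$ and lie within $2^{-B}$ of those of $x$. To see this, let $\rho$ be the vector of fractional parts of $2^Bx$, and let $F$ be its support. Apply Lemma 1.3 to the top sets intersected with $F$, with demands $\lfloor\rho(S)\rfloor$ and $\kappa=\rho(P)$. Condition (4) holds because $\rho(S)+\rho(T)\le\rho(P)+|S\cap T\cap F|$. Round $2^Bx$ up on $Z$ and down elsewhere, and divide by $2^B$.

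Next suppose that $x^b$ is admissible and has coordinates that are multiples of $2^{-b}$, where $b\ge1$. Let $U$ be the set on which $2^bx^b$ is odd. Its size is even, because $2^bk$ is even. Take $\chi$ from Lemma 1.4 for the rankings and vectors restricted to $U$, extend it by zero, and set
\begin{equation}
x^{b-1}=x^b+2^{-b}\chi.
\end{equation}
The new coordinates lie in $[0,1]$, are multiples of $2^{-(b-1)}$, and sum to $k$. For a top set $S$ there are two cases.
\begin{itemize}
\item If $|S\cap U|$ is even, then $\chi(S)\ge0$.
\item If $|S\cap U|$ is odd, then $\chi(S)\ge-1$. In this case $2^bx^b(S)$ is odd, so it exceeds the even integer $2^b\lfloor x(S)\rfloor$ by at least 1.
\end{itemize}
In both cases $x^{b-1}(S)\ge\lfloor x(S)\rfloor$, so $x^{b-1}$ is admissible.

The final vector $x^0$ is the indicator of a jury $J$ satisfying (2), and
\begin{equation}
|a_j(J)-\langle a_j,x\rangle|\le n2^{-B}+\sum_{b=1}^B12g\,2^{-b}<12g+n2^{-B}.
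\end{equation}
There are finitely many juries, so one of them occurs for arbitrarily large $B$. That jury satisfies (3).
\done

\textit{Intuition:} Seating every other person around a cycle satisfies both litigants, but it can be very lopsided for a group. To balance the groups, the court reverses the pattern along some arcs. Each arc leaves a surplus of one seat at one end and a deficit at the other. Height measures how much the litigants disagree about a person. When two places have equal height, the litigants agree on which is better, so a surplus at one can be set against a deficit at the other without harming either litigant. Lemma 1.2 matches all the arc ends by height, and has enough freedom left over to balance the groups.

\head{Theorem 2} For every $g\ge3$, there are a panel, a jury size, $g$ groups, and two rankings such that every jury proportional for both rankings has error at least $g/2-1$.

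\head{Proof} Let $k=2g(g-1)+1$ and $P=\{1,\dots,2k\}$. The first ranking, from best to worst, is $1,2,\dots,2k$. The second, from \textit{worst to best}, is
\[
1,\ 3,2,\ 5,4,\ \dots,\ 2k-1,2k-2,\ 2k.
\]
(The same interleaving appears in a seven-good example of Barman et al.) Let $J$ be proportional for both, and put $z=\one_J$ and $E_j=|J\cap\{1,\dots,2j\}|-j$.

For $1\le j<k$, the first ranking requires $E_j\ge0$. The second allows at most $j$ jurors in $\{1,\dots,2j-1,2j+1\}$. Together these give
\[
0\le E_j\le z_{2j}-z_{2j+1}.
\]
Call $\{2j,2j+1\}$ the $j$th \textit{couple}, and call it \textit{split} if exactly one member is seated. That member must be $2j$. If couples $j$ and $j+1$ are both unsplit, then $E_j=E_{j+1}=0$. It follows that $z_{2j+1}+z_{2j+2}=1$, so exactly one of the two couples is seated.

Divide the $k-1$ couples into $g-1$ runs of $2g$ consecutive couples. For $i<g$, let $G_i$ be the union of the even-indexed couples in run $i$; its share is $g$. Let $G_g$ be the set of odd-numbered people; its share is $k/2$.

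If some run $i$ has no split couple, then $G_i$ receives $0$ or $2g$ seats, an error of $g$. Otherwise at least $g-1$ couples are split. Allowing for persons $1$ and $2k$, even-numbered jurors then outnumber odd-numbered jurors by at least $g-2$. So $G_g$ is at least $(g-2)/2$ below its share.
\done

The example also shows why Theorem 1 must allow a litigant to receive more than their share. If every top set were also capped at its share rounded up, no couple could be split. The single group made of all even-indexed couples would then have error $(k-1)/2$.

\section{Droop Proportionality}

For $0<\lambda\le1$, call a jury \textit{$\lambda$-proportional} for a ranking if, for every integer $q\geq1$, each top set with $|S|>qn/(k+\lambda)$ has $|J\cap S|\ge q$. The case $\lambda=1$ is Takatsuji's Droop proportionality, and each of these conditions implies (1). For no fixed $\lambda$ does Theorem 1 survive, even with a single group.

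\head{Theorem 3} Let $0<\lambda\le1$ and $n\ge4k/\lambda$. There are two rankings and a group $G$ with $|G|\ge\lambda n/2$ such that every jury that is $\lambda$-proportional for both rankings excludes $G$ entirely. Its error is thus at least $\lambda k/2$.

\head{Proof} Rank $P=\{1,\dots,n\}$ in the two opposite orders, put $Q=n/(k+\lambda)$, and let $p_1<\dots<p_k$ be the jurors. The first guarantee gives $p_q\le qQ+1$. The second gives $n+1-p_q\le(k+1-q)Q+1$. Hence
\[
(q-1+\lambda)Q\le p_q\le qQ+1.
\]
These $k$ intervals contain at most $k((1-\lambda)Q+2)\le(1-\lambda)n+2k$ people. Let $G$ be everyone else. Then $|G|\ge\lambda n-2k\ge\lambda n/2$.
\done

\section{Computing the jury from elicited preferences}

The method of Theorem 1 asks each litigant for a ranking and nothing more. Truthful reporting secures the guarantee, although I do not claim that it is a dominant strategy.

For groups and $x\equiv k/n$, the judge can find the jury in time $n^{O(g)}$. In Lemma 1.4, list $U$ circle by circle, in cyclic order within each circle. The sequence $\varepsilon(e)\chi(e)$ changes sign at most $24g$ times next to members of $F$. Any other change occurs between circles $\gamma$ and $\gamma+1$ and requires some $t_i\in(\gamma-1,\gamma+1)$, which holds for at most $6g$ values of $\gamma$. So it suffices to test all sequences with at most $30g$ sign changes.

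Errors are multiples of $1/n$, so by (8) it is enough to take $2^B>n^2$. This requires $O(\log n)$ halvings. The starting vector $x^B$ is found by a maximum-flow computation.

\section{More than two litigants}

Theorem 1 already accommodates additional litigants, since the court can treat their top sets as groups. Much better bounds are available if the first two litigants also accept a small shortfall.

\head{Theorem 4} There is an absolute constant $C$ with the following property. Suppose there are $N\ge2$ litigants and $g\ge0$ groups. Two litigants have arbitrary rankings, and the others have at most $L\ge2$ tiers each. Then, for every panel and jury size, some jury $J$ satisfies
\begin{align*}
\big|\,|J\cap S|-\sh(S)\big|&\le CN\log(NL+g)&&\text{for every top set $S$ of every litigant,}\\
\big|\,|J\cap G_j|-\sh(G_j)\big|&\le C\sqrt g&&\text{for every }j.
\end{align*}

\head{Proof} Once again it is enough to halve. The first lemma decides all but a few people, at a cost to the two rankings that does not depend on the number of other constraints.

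\head{Lemma 4.1} Let $U$ be a set of even size with two rankings, and let $b_1,\dots,b_m\in\R^U$ with $m\ge1$. There is $y\in[-1,1]^U$, with at most $2m$ coordinates different from $\pm1$, such that $y(U)=0$, $\langle b_j,y\rangle=0$ for every $j$, and $|y(S)|\le5$ for every top set $S$ of either ranking.

\head{Proof} Form the pairs, cycles, and signs $\varepsilon$ as in Lemma 1.4. List $U$ as $e_1,\dots,e_{2r}$, cycle by cycle and in cyclic order. For $\xi\in\mathbb S^{2m}$, define $\tau_\xi$ on $[0,2r]$ as in Lemma 1.2, with $2r$ in place of $\ell$. Let $\bar\tau_i$ be its average on $[i-1,i]$, and put $y(e_i)=\varepsilon(e_i)\bar\tau_i$.

The function $\tau_\xi$ changes sign at most $2m$ times. So at most $2m$ coordinates of $y$ differ from $\pm1$, and $\sum_i|\bar\tau_{i+1}-\bar\tau_i|\le4m$.

Let $q_1,\dots,q_{2r}$ be the sums of $y$ over the pairs: first those of the first ranking, in order, and then those of the second. Each $|q_i|$ is the absolute difference of $\bar\tau$ across an edge. The edge that closes a cycle contributes no more than the other edges of that cycle together. Therefore $\sum_i|q_i|\le8m$.

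Consider a walk that starts at zero, makes the moves $q_1,q_2,\dots$ at unit speed, and then stops. Its position at time $v\ge0$ is
\[
W(v)=\sum_i\operatorname{sign}(q_i)\,\min\Big\{|q_i|,\ \max\Big\{0,\ v-\sum_{p<i}|q_p|\Big\}\Big\}.
\]
For fixed $v$, this is continuous and odd in $\xi$. By Borsuk--Ulam, some $\xi$ satisfies the $2m$ equations
\[
\langle b_j,y\rangle=0,\qquad W(8j)=0\qquad(1\le j\le m).
\]
The walk returns to zero every 8 units of time and has stopped by time $8m$. Hence $|W|\le4$ throughout, and every partial sum of the $q_i$ has absolute value at most 4. Moreover $2y(U)=W(8m)=0$, so the first $r$ terms sum to zero. Thus $|y(S)|\le4$ for even-sized top sets of either ranking, and $|y(S)|\le5$ for the rest.

\head{Lemma 4.2} Let $U$ be a set of even size with $N$ rankings and $g$ groups. Let $y\in[-1,1]^U$ have $y(U)=0$ and at most $M$ coordinates different from $\pm1$, where $M\ge2$. There is $\chi\in\{-1,1\}^U$ with $\chi(U)=0$ such that $|\chi(S)-y(S)|=O(N\log M)$ for all top sets and $|\chi(G_j)-y(G_j)|=O(\sqrt g)$ for all groups.

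\head{Proof} This is a standard use of the partial coloring theorem of Lovett and Meka (2015), in the form obtained by letting their tolerance tend to zero. If $y\in[-1,1]^\mu$, $v_i\in\R^\mu$, and $c_i\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le\mu/16$, then some $y'\in[-1,1]^\mu$ has at least $\mu/2$ coordinates equal to $\pm1$ and satisfies $|\langle v_i,y'-y\rangle|\le c_i\|v_i\|_2$ for all $i$.

While $\mu\ge64$ coordinates differ from $\pm1$, apply this theorem to those coordinates with the following vectors.
\begin{itemize}
\item Cut the coordinates, in each ranking, into consecutive blocks of $64N$ and a smaller remainder. Use $c=0$ for the indicator of each full block and for the all-ones vector. These contribute at most $\mu/64+1\le\mu/32$ to the sum.
\item For the indicator of each group, use $c=4\sqrt{\max\{0,\ln(32g/\mu)\}}$. These contribute at most $\mu/32$.
\end{itemize}
Each round preserves the total and at least halves $\mu$. A top set meets the coordinates in some full blocks and fewer than $64N$ others, so its sum changes by at most $128N$ per round. There are at most $\log_2M$ rounds.

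The sum over a group changes only when $\mu<32g$. For each $i\ge0$, at most one round has $2^{-i-1}<\mu/(32g)\le2^{-i}$. The total change for a group is therefore at most
\[
\sum_{i\ge0}4\sqrt{32g\,2^{-i}(i+1)\ln2}=O(\sqrt g).
\]
Finally, round the fewer than 64 remaining coordinates while preserving the total. This is possible because the numbers $(1+y(e))/2$ sum to the integer $|U|/2$. It changes any sum by at most 128, which proves the lemma.

\medskip
Given any $U\subseteq P$ of even size, apply Lemma 4.1 to the first two rankings with $m=NL+g$. For the $b_j$, use the indicators of the groups and of the other litigants' nonempty top sets, padded with zero vectors. Then apply Lemma 4.2 with $M=2m$, breaking ties in all preferences arbitrarily. The result is $\chi\in\{-1,1\}^U$ with $\chi(U)=0$, whose sum is $O(N\log m)$ on every top set of the original preferences and $O(\sqrt g)$ on every group.

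Use these signs in the iteration (7), starting from $x^B$ for $x\equiv k/n$ and $2^B\ge n$. The weights $2^{-b}$ sum to less than 1, and the starting vector contributes at most 1 to any deviation. The stated bounds follow.
\done

\head{Theorem 5}
\begin{itemize}
\item[(a)] For every $L\ge3$, there are a panel, a jury size, and three preferences with at most $L$ tiers each, such that every jury leaves some top set at least $\lfloor\log_3L\rfloor/6$ below its share.
\item[(b)] For every $g\ge2$, there are a panel, a jury size, and $g$ groups such that every jury has error at least $\sqrt{g/32}$.
\end{itemize}

\head{Proof} Both constructions are known. The first is due to Newman, Neiman, and Nikolov (2012), and the second is the usual Hadamard example. I verify the forms needed here.

(a) Let $d=\lfloor\log_3L\rfloor$, $P=\mathbb Z_3^d$, and $k=(3^d+1)/2$. Litigant $i\in\mathbb Z_3$ ranks strings lexicographically, with digits in the order $i,i+1,i+2$. Given a jury, let $\chi=2\cdot\one_J-1$, so that $\chi(P)=1$. A \textit{block} is the set of strings with a given prefix. For $e$ in a block $A$, define
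\[
V_A(e)=\sum_{i}\chi(\{e'\in A:e'\succ_i e\})+\tfrac32\chi(e)-\tfrac32\chi(A).
\]
I claim that a block of size $3^b$ contains some $e$ with $V_A(e)\le-b+(|\chi(A)|-1)/2$. For $b=0$ both sides are zero.

For $b\geq1$, let the sub-blocks $A_0,A_1,A_2$ have sums $\Delta_0,\Delta_1,\Delta_2$, all odd, with total $\Delta$. Two litigants put $A_{j-1}$ above $A_j$, and one puts $A_{j+1}$ above $A_j$. So for $e\in A_j$,
\[
V_A(e)=V_{A_j}(e)+\tfrac12(\Delta_{j-1}-\Delta_{j+1}).
\]
By induction it suffices to find $j$ with $\Delta_{j-1}-\Delta_{j+1}+|\Delta_j|\le|\Delta|-2$. If two of the sums are positive, choose $j$ so that they are $\Delta_j$ and $\Delta_{j+1}$; the left side is then $\Delta-2\Delta_{j+1}$. Otherwise choose $j$ so that $\Delta_{j-1}$ and $\Delta_j$ are negative; the left side is then $2\Delta_{j-1}-\Delta$. Both are at most $|\Delta|-2$, which proves the claim.

Thus some $e$ has $V_P(e)\le-d$. Let $S_i$ be the set of people whom litigant $i$ ranks above $e$, together with $e$ if $e\notin J$. Then $\sum_i\chi(S_i)=V_P(e)$, so some $i$ has $\chi(S_i)\le-d/3$. For this $i$, $|J\cap S_i|\le|S_i|/2-d/6\le\sh(S_i)-d/6$.

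(b) Let $n$ be the largest power of two not exceeding $g$, let $k=n/2$, and let $H$ be an $n\times n$ Hadamard matrix. The $+1$ entries of each row form a group; repeat groups to reach $g$. For $\chi=2\cdot\one_J-1$, we have $\chi(P)=0$, so the group of row $j$ deviates from its share by $(H\chi)_j/4$. Since $\|H\chi\|_2^2=n^2$, some deviation has size at least $\sqrt n/4\ge\sqrt{g/32}$.
\done

\textit{Corollary:} Fix $N\ge3$. Suppose that two litigants may rank freely, that the others may report at most $L\ge3$ tiers, and that there are no groups. The least shortfall from their shares that can be guaranteed to all litigants' top sets, uniformly over panel and jury sizes, is $\Theta(\log L)$.

\section{Conclusion}

Two litigants can keep their exact proportional guarantees while a court holds $g$ groups to within $O(g)$ seats of their shares, regardless of how large the panel and jury are. This order is best possible. The result depends on using the Hare quota, since any fixed step toward the Droop quota can force the exclusion of a large group. A logarithmic concession by the litigants brings the groups' error down to order $\sqrt g$, and a fixed number of further litigants costs only the logarithm of the number of tiers they may report. It remains open to find the best constants for small juries, and to decide whether the jury of Theorem 1 can be computed in time polynomial in both $n$ and $g$.

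\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and West, D.~B. (1986). The Borsuk--Ulam theorem and bisection of necklaces. \textit{Proceedings of the AMS} 98.

Barman, S., Ebadian, S., Latifian, M., and Shah, N. (2024). Fair division with market values. arXiv:2410.23137.

B\'erczi, K., Liu, S., Reis, V., and Tarnawski, J. (2026). Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

Bohus, G. (1990). On the discrepancy of 3 permutations. \textit{Random Structures and Algorithms} 1.

Budish, E., Che, Y.-K., Kojima, F., and Milgrom, P. (2013). Designing random allocation mechanisms: Theory and applications. \textit{American Economic Review} 103.

Cohen, A., Klement, A., Neeman, Z., and Solan, E. (2026). Adversarial selection. arXiv:2603.24727.

Flanagan, F.~X. (2015). Peremptory challenges and jury selection. \textit{Journal of Law and Economics} 58.

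Flanigan, B., G\"olz, P., Gupta, A., Hennig, B., and Procaccia, A.~D. (2021). Fair algorithms for selecting citizens' assemblies. \textit{Nature} 596.

Ford, L.~R. and Fulkerson, D.~R. (1958). Network flow and systems of representatives. \textit{Canadian Journal of Mathematics} 10.

Franks, C. (2018). A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102.

Grandoni, F., Ravi, R., Singh, M., and Zenklusen, R. (2014). New approaches to multi-objective optimization. \textit{Mathematical Programming} 146.

Hobby, C.~R. and Rice, J.~R. (1965). A moment problem in $L_1$ approximation. \textit{Proceedings of the AMS} 16.

Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \textit{European Journal of Combinatorics} 7.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \textit{SIAM Journal on Computing} 44.

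Manurangsi, P. and Suksompong, W. (2019). Computing a small agreeable set of indivisible items. \textit{Artificial Intelligence} 268.

Moro, A. and Van der Linden, M. (2024). Exclusion of extreme jurors and minority representation: The effect of jury selection procedures. \textit{Journal of Law and Economics} 67.

Newman, A., Neiman, O., and Nikolov, A. (2012). Beck's three permutations conjecture: A counterexample and some consequences. \textit{Proceedings of FOCS}.

Spencer, J. (1985). Six standard deviations suffice. \textit{Transactions of the AMS} 289.

Spencer, J. (1987). \textit{Ten Lectures on the Probabilistic Method}. SIAM.

Takatsuji, E. (2026). Selecting proportional juries. arXiv:2607.03980.

\endgroup
\end{document}
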